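\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Majority Domination in the Manhattan Plane\\ Can Require Four Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of candidates is dominating if each other candidate loses a majority vote to one of its members. Lassota, Vetta and von Stengel showed that every election in the plane under the Manhattan or infinity norm has a dominating set, and hence a Condorcet winning set, of size at most $4$. We prove that $4$ is optimal for dominating sets, improving the lower bound from $2$. Under the Manhattan norm it is also optimal for Condorcet winning sets that are chosen, as theirs are, from only the candidate locations and the coordinate-wise median of the voters. Finally, for unrestricted preferences, we prove that almost every tournament is the majority digraph of an election with Condorcet dimension at least $3$.
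\end{abstract}

\section{Introduction}

An \emph{election} consists of $m$ candidates and an odd number $n$ of voters, each of whom ranks the candidates strictly. A candidate \emph{beats} another if more than half of the voters prefer it. This relation is a tournament, called the \emph{majority digraph}. It may have no vertex that beats all the others, and there are two natural ways to ask for a winning set instead.

A set $S$ of candidates is \emph{dominating} if every candidate outside $S$ is beaten by a member of $S$. It is a \emph{Condorcet winning set}, in the sense of Elkind, Lang and Saffidine~\cite{ELS15}, if no candidate is ranked above the whole of $S$ by a majority. The smallest sizes of such sets are the \emph{domination number} and the \emph{Condorcet dimension}. Every dominating set is Condorcet winning, but the two parameters behave very differently. The domination number can be logarithmic in $m$, because this is so for random tournaments~\cite{Erd63} and every tournament is a majority digraph~\cite{McG53}. The Condorcet dimension can be $3$~\cite{ELS15}, but Charikar et al.~\cite{CLR25} bounded it by $6$, and Song, Nguyen and Lin~\cite{SNL26} by $5$.

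Lassota, Vetta and von Stengel~\cite{LVS} use the majority digraph in two ways. First, they bound the Condorcet dimension of planar elections by bounding the domination number. Second, in support of their conjecture that the Condorcet dimension never exceeds $3$, they report an observation of Bloks: elections with domination number $4$ appear to be so random that their Condorcet dimension is very small. In this paper we construct examples that mark the limits of both uses.

\subsection{Majority Digraphs in the Plane}

In a planar election the voters and candidates are points of $\mathbb{R}^2$, and each voter ranks the candidates by increasing distance. We write $d((x,y),(x',y'))=|x-x'|+|y-y'|$ for the Manhattan distance. The \emph{median} of the voters is the point given by their median $x$-coordinate and their median $y$-coordinate. The main theorem of~\cite{LVS} is the following.

\begin{thm}[\cite{LVS}]\label{thm:LVS}
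Take a planar election under the Manhattan norm. From each closed quadrant around the median that contains a candidate, select the candidate nearest to the median. The selected candidates form a dominating set.
\end{thm}

A rotation gives the same bound of $4$ for the infinity norm. An early version of~\cite{LVS} claimed a bound of $3$, which was withdrawn. The lower bound given there is $2$, from a Condorcet cycle, and we know of no better published bound for either norm.

The closest work on lower bounds is by Escoffier, Spanjaard and Tydrichov\'a~\cite{EST22}. They realize every tournament in the Euclidean plane, so the domination number is unbounded there. Under the Manhattan and infinity norms they realize bipartite weighted tournaments. We also prescribe arbitrary outcomes between two groups of candidates, but we must control four groups at once, and here the geometry restricts the outcomes.

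Later work on planar elections has improved upper bounds for Condorcet winning sets. De Azevedo and Hennebelle~\cite{AH26} proved a bound of $4$ for the Euclidean norm, since lowered to $3$~\cite{Nets}. They also proved a bound of $3$ for the Manhattan and infinity norms when the candidates are the voters themselves.

\subsection{Our Results}

We prove three lower bounds.
\begin{itemize}
\item There are planar elections with domination number exactly $4$ under the Manhattan norm and under the infinity norm (Theorem~\ref{thm:main}). Thus Theorem~\ref{thm:LVS} is tight.
\item Under the Manhattan norm in the plane, no rule that sees only the candidate locations and the median can always return a Condorcet winning set of size at most $3$, even for three voters (Theorem~\ref{thm:median}). Thus the quadrant rule is optimal for the information it uses.
\item Almost every tournament, and every sufficiently large Paley tournament, is the majority digraph of an election with Condorcet dimension at least $3$ (Theorem~\ref{thm:random}). These elections are not required to be planar.
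\end{itemize}
We do not claim an election of Condorcet dimension $4$, and the last result does not contradict the conjecture of~\cite{LVS}. It shows that a random majority digraph cannot force the Condorcet dimension below $3$.

Section~\ref{sec:tournament} describes a tournament with domination number $4$, and Section~\ref{sec:plane} realizes it in the plane. Section~\ref{sec:median} treats rules based on the median. Section~\ref{sec:random}, which is independent of the others, treats random tournaments.

\section{A Tournament with No Dominating Set of Size Three}\label{sec:tournament}

The vertices form four \emph{groups} $G_1,G_2,G_3,G_4$, with indices taken modulo $4$. Each group has $200$ vertices of each \emph{type} $\tau\in\{1,2,3,4\}$. We require three properties, for every $i$.
\begin{enumerate}
\item[(T1)] Within $G_i$, each vertex beats all vertices of larger type.
\item[(T2)] A vertex of type $\tau$ in $G_i$ beats a vertex of type $\tau'$ in $G_{i+1}$ if and only if $2\tau+\tau'\ge 8$.
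\item[(T3)] For every type $\tau$ and any three vertices of $G_{i+2}$, some vertex of type $\tau$ in $G_i$ beats all three.
\end{enumerate}
To obtain (T3), follow Erd\H{o}s~\cite{Erd63} and orient the pairs in $G_1\times G_3$ and $G_2\times G_4$ by independent fair coins. The probability of failure is at most $16\binom{800}{3}(7/8)^{200}<1$. We fix an orientation of these pairs that satisfies (T3).

\begin{lem}\label{lem:tournament}
A tournament satisfying (T1)--(T3) has no dominating set of size at most $3$.
\end{lem}
\begin{proof}
Suppose that $S$ is dominating and $|S|\le 3$. Call a type $\tau$ \emph{free in $G_i$} if
\begin{itemize}
\item $\tau<\tau'$ for every type $\tau'$ that occurs in $S\cap G_i$,
\item $2\tau+\tau'\ge 8$ for every type $\tau'$ that occurs in $S\cap G_{i+1}$, and
\item $2\tau'+\tau<8$ for every type $\tau'$ that occurs in $S\cap G_{i-1}$.
\end{itemize}
In that case the vertices of type $\tau$ in $G_i$ lie outside $S$ and beat every member of $S\setminus G_{i+2}$. By (T3), one of them beats all of $S$. Hence no type is free in any group.

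Whenever $S\cap G_i=\emptyset$, applying this to type $4$ in $G_i$ and to type $1$ in $G_{i-1}$ shows that
\begin{enumerate}
\item[(a)] $S$ has a member of type at least $2$ in $G_{i-1}$, and
\item[(b)] $S$ has a member of type $1$ in $G_{i-1}$ or a member of type $4$ in $G_{i-2}$.
\end{enumerate}
By symmetry, assume that $S\cap G_4=\emptyset$. By (a), $S$ has a member of type at least $2$ in $G_3$. It also has a member $u$ in $G_1$, since otherwise (a) would give a member in $G_4$. By (b), there are two possibilities for the third member.

If it has type $1$ in $G_3$, then $S\cap G_2=\emptyset$. Now (a) says that $u$ has type at least $2$, while (b) says that $u$ has type $1$. This is a contradiction.

So it has type $4$ in $G_2$. If $u$ has type at most $2$, then type $3$ is free in $G_2$. If $u$ has type at least $3$, then type $2$ is free in $G_1$. Both cases are contradictions.
\end{proof}

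\section{A Lower Bound on the Domination Number: Manhattan and Infinity Norms}\label{sec:plane}

We place the group $G_i$ on a very short segment near a point ${\bf a}_i$, in direction ${\bf e}_i$, where
\[
\begin{array}{llll}
{\bf a}_1=(23,23), & {\bf a}_2=(-20,16), & {\bf a}_3=(-22,-16), & {\bf a}_4=(17,-23),\\[2pt]
{\bf e}_1=(-1,3), & {\bf e}_2=(-3,-1), & {\bf e}_3=(1,-3), & {\bf e}_4=(3,1).
\end{array}
\]
Each candidate of $G_i$ receives a rational \emph{parameter} $s$ and is placed at ${\bf a}_i+\varepsilon s\,{\bf e}_i$. The parameter of a candidate of type $\tau$ is within $\frac1{10}$ of $3\tau$ in $G_1$, and within $\frac1{10}$ of $2\tau$ in the other groups. We choose the parameters so that, for $i=1,2$, the differences $s'-s$ are distinct over all pairs in $G_i\times G_{i+2}$. In particular, the parameters within a group are distinct. The number $\varepsilon>0$ is chosen last.

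Let ${\bf p}$ be a point that shares neither coordinate with any ${\bf a}_i$. Let $\sigma_i\in\{-1,1\}^2$ be the sign vector of ${\bf a}_i-{\bf p}$, and put $r_i=\sigma_i\cdot{\bf e}_i\in\{\pm2,\pm4\}$. For any fixed vector ${\bf h}$ and all sufficiently small $\varepsilon$,
\begin{equation}\label{eq:dist}
d({\bf p}+\varepsilon{\bf h},\ {\bf a}_i+\varepsilon s\,{\bf e}_i)
= d({\bf p},{\bf a}_i)+\varepsilon\,(r_i s-\sigma_i\cdot{\bf h}).
\end{equation}
We use two kinds of voters. Threshold voters create the desired outcomes between two groups, and balancing voters cancel their side effects.

\paragraph{Threshold voters.}
In each row of Table~\ref{tab:sites}, the point ${\bf p}$ is equidistant from ${\bf a}_i$ and ${\bf a}_j$, and there are no other ties among its four distances. Also $\sigma_i\ne\sigma_j$, so for any real $\theta$ we can choose ${\bf h}$ with $(\sigma_j-\sigma_i)\cdot{\bf h}=\theta$. We say that a voter at ${\bf p}+\varepsilon{\bf h}$ has \emph{threshold} $\theta$ in that row. By~(\ref{eq:dist}), she prefers the candidate of $G_i$ with parameter $s$ to the candidate of $G_j$ with parameter $s'$ exactly when
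\[
\lambda(s,s'):=r_js'-r_is>\theta .
\]
For any other pair of groups, she prefers the whole of one group to the whole of the other. Her ranking is strict provided that $\theta$ is not a value of $\lambda$ on a pair of candidates.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
$(i,j)$ & ${\bf p}$ & distances to ${\bf a}_1,\dots,{\bf a}_4$ & $(r_i,r_j)$ & $\lambda(s,s')$\\
\hline
$(1,2)$ & $(-2,30)$ & $32,\ 32,\ 66,\ 72$ & $(-4,4)$ & $4s+4s'$\\
$(2,3)$ & $(-21,0)$ & $67,\ 17,\ 17,\ 61$ & $(-4,2)$ & $4s+2s'$\\
$(3,4)$ & $(-3,-20)$ & $69,\ 53,\ 23,\ 23$ & $(-4,2)$ & $4s+2s'$\\
$(4,1)$ & $(20,0)$ & $26,\ 56,\ 58,\ 26$ & $(-4,2)$ & $4s+2s'$\\
\hline
$(1,3)$ & $(-19,30)$ & $49,\ 15,\ 49,\ 89$ & $(-4,2)$ & $4s+2s'$\\
$(1,3)$ & $(10,-6)$ & $42,\ 52,\ 42,\ 24$ & $(2,2)$ & $-2s+2s'$\\
$(1,3)$ & $(20,-30)$ & $56,\ 86,\ 56,\ 10$ & $(2,-4)$ & $-2s-4s'$\\
\hline
$(2,4)$ & $(-30,-22)$ & $98,\ 48,\ 14,\ 48$ & $(-4,2)$ & $4s+2s'$\\
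$(2,4)$ & $(10,8)$ & $28,\ 38,\ 56,\ 38$ & $(2,2)$ & $-2s+2s'$\\
$(2,4)$ & $(30,15)$ & $15,\ 51,\ 83,\ 51$ & $(2,-4)$ & $-2s-4s'$\\
\hline
\end{tabular}
\caption{The ten locations of the threshold voters.}\label{tab:sites}
\end{table}

The \emph{margin} of a candidate $u$ over a candidate $w$, among a set of voters, is the number who prefer $u$ minus the number who prefer $w$.

\begin{lem}\label{lem:threshold}
For each pair $(i,j)$ in Table~\ref{tab:sites}, there are finitely many threshold voters in the rows of that pair, with strict rankings, whose margins between $G_i$ and $G_j$ are all nonzero and have the signs prescribed in Section~\ref{sec:tournament}.
\end{lem}
\begin{proof}
First let $j=i+1$. The minimal pairs $(\tau,\tau')$ with $2\tau+\tau'\ge8$ are $(4,1)$, $(3,2)$ and $(2,4)$. The maximal pairs with $2\tau+\tau'<8$ are $(3,1)$, $(2,3)$ and $(1,4)$. Up to an error of at most $\frac{8}{10}$, the values of $\lambda$ are as follows.
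\[
\begin{array}{ccccc}
(i,j) & \lambda & \text{if } 2\tau+\tau'\ge 8 & \text{if } 2\tau+\tau'<8 & \theta\\ \hline
(1,2) & 12\tau+8\tau' & \ge 52 & \le 48 & 50\\
(2,3),\ (3,4) & 8\tau+4\tau' & \ge 32 & \le 28 & 30\\
(4,1) & 8\tau+6\tau' & \ge 36 & \le 34 & 35
\end{array}
\]
So a single voter with the listed threshold $\theta$ produces (T2).

Now let $j=i+2$. Let $q$ be a common denominator of the parameters. Every value of $\lambda$ is a multiple of $1/q$ in $(-100,100)$. In each of the three rows for $(i,j)$, take one voter for each threshold in $(-100,100)$ that is an odd multiple of $1/(2q)$. The voters of one row give the candidate of $G_i$ a margin of $2q\lambda(s,s')$. The three forms $\lambda$ sum to zero, so all total margins between $G_i$ and $G_j$ are zero.

In the middle row, the values $\lambda=2(s'-s)$ are distinct even multiples of $1/q$. Take a pair of candidates with value $\lambda$. If the candidate of $G_i$ should win, move the voter of this row with threshold $\lambda+1/(2q)$ to threshold $\lambda-1/(2q)$. Otherwise make the opposite move. This changes the margin of that pair by $2$ in the desired direction, and changes no other margin between $G_i$ and $G_j$. Different pairs move different voters, so all the moves can be made together.
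\end{proof}

\paragraph{Balancing voters.}
These are located at the twelve points
\[
(\pm14,\pm7),\quad(\pm7,\pm14),\quad(3,10),\quad(0,30),\quad(10,1),\quad(30,-2).
\]
As the next proof shows, each of these points has four distinct distances to ${\bf a}_1,\dots,{\bf a}_4$. So, by~(\ref{eq:dist}), a balancing voter has a strict ranking in which every group is consecutive. Put $m_{ij}=1$ if she prefers $G_i$ to $G_j$, and $m_{ij}=-1$ otherwise. Her \emph{vector} is $(m_{12},m_{43},m_{14},m_{23},m_{13},m_{42})$.

\begin{lem}\label{lem:balance}
Every vector in $\mathbb{Q}^6$ is a nonnegative rational combination of the twelve vectors of the balancing voters.
\end{lem}
\begin{proof}
If $|x|,|y|<16$, then the distances from $(x,y)$ to ${\bf a}_1,\dots,{\bf a}_4$ are
\[
46-x-y,\qquad 36+x-y,\qquad 38+x+y,\qquad 40-x+y.
\]
So the six entries of the vector are the signs of $x-5$, $x-1$, $y-3$, $y+1$, $x+y-4$ and $x-y-2$. At the first eight points, these equal the signs of $x,\,x,\,y,\,y,\,x+y,\,x-y$. In particular, opposite points have opposite vectors. At $(14,7)$, $(7,14)$, $(-7,14)$ and $(-14,7)$, the signs of $(x,y,x+y,x-y)$ are
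\[
(1,1,1,1),\qquad(1,1,1,-1),\qquad(-1,1,1,-1),\qquad(-1,1,-1,-1),
\]
which are linearly independent. Hence the nonnegative combinations of the first eight vectors form the whole kernel of the map $\pi(m)=(m_{12}-m_{43},\ m_{14}-m_{23})$.

For the remaining four points we have
\[
\begin{array}{ccc}
\text{point} & \text{distances to } {\bf a}_1,\dots,{\bf a}_4 & \pi(m)\\ \hline
(3,10) & 33,\ 29,\ 51,\ 47 & (-2,0)\\
(0,30) & 30,\ 34,\ 68,\ 70 & (2,0)\\
(10,1) & 35,\ 45,\ 49,\ 31 & (0,-2)\\
(30,-2) & 32,\ 68,\ 66,\ 34 & (0,2)
\end{array}
\]
Given a target vector, match its image under $\pi$ using these four points. The difference lies in the kernel and is supplied by the first eight.
\end{proof}

\begin{thm}\label{thm:main}
Under the Manhattan norm, and under the infinity norm, there is a planar election with domination number exactly $4$.
\end{thm}
\begin{proof}
Take the threshold voters of Lemma~\ref{lem:threshold} for all six pairs of groups. For each pair of groups, the voters in the rows of the other pairs add one and the same constant to every margin between the two groups. Let $\kappa\in\mathbb{Z}^6$ be the vector of these constants. By Lemma~\ref{lem:balance}, for some integer $k\ge2$ there is a multiset of balancing voters whose vectors sum to $-k\kappa$. Add these voters, and replace every threshold voter by $k$ copies. Now every margin between different groups has the prescribed sign and has absolute value at least $2$.

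Next add $N$ voters at $(14,7)$ and $N$ voters at $(-14,-7)$. They cancel between different groups. At both points $r_1=r_2=r_3=r_4=2$, so within each group they all prefer smaller parameters. For large $N$, smaller parameters therefore win by a margin of at least $2$ within each group, which gives (T1). If the number of voters is even, add one more balancing voter. This changes no outcome.

Finally, choose $\varepsilon$ small enough for the finitely many voters used. The majority digraph satisfies (T1)--(T3). Its domination number is at least $4$ by Lemma~\ref{lem:tournament}, and the four candidates with the smallest parameters in their groups form a dominating set.

For the infinity norm, apply the map $(x,y)\mapsto(x+y,x-y)$. It preserves all rankings, since $|x|+|y|=\max(|x+y|,|x-y|)$.
\end{proof}

All preferences in this election are strict, so they survive small perturbations. In particular, the voters and candidates may be taken to be distinct points in general position.

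\section{A Lower Bound for Rules Based on the Median}\label{sec:median}

A Condorcet winning set need not be dominating, so one might hope that a better use of the median would give a Condorcet winning set of size $3$. The same candidates show that this is impossible.

\begin{thm}\label{thm:median}
There is a finite set $\mathcal{C}\subset\mathbb{R}^2$ of candidates with the following property under the Manhattan norm. For every $S\subseteq\mathcal{C}$ with $|S|\le3$, there are three voters, with strict preferences and median $(0,0)$, for whom $S$ is not a Condorcet winning set.
\end{thm}
\begin{proof}
Start from the Manhattan election of Theorem~\ref{thm:main}. Perturb the candidates so that no two lie on a line of slope $\pm1$. Then the points equidistant from some two candidates are covered by a finite set $\mathcal{L}$ of lines. Translate the voters slightly, so that the horizontal and vertical lines through their median contain no candidate and do not belong to $\mathcal{L}$. Take this median as the origin, and let $\mathcal{C}$ be the resulting set of candidates.

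Let $|S|\le3$. Since $S$ is not dominating, some candidate $c=(x,y)$ outside $S$ beats every member of $S$. By symmetry, assume that $x,y>0$. Fix $u\in S$. More than half of the voters prefer $c$ to $u$, and more than half have a nonpositive first coordinate, so some voter $v$ does both. The point ${\bf p}=(0,y)$ lies in the axis-parallel box spanned by $v$ and $c$. Therefore
\[
d({\bf p},c)=d(v,c)-d(v,{\bf p})<d(v,u)-d(v,{\bf p})\le d({\bf p},u).
\]
The point ${\bf p}$ does not depend on $u$, so $(0,y)$ is strictly closer to $c$ than to every member of $S$. In the same way, so is $(x,0)$.

Now take three new voters, avoiding the lines of $\mathcal{L}$: one on the $y$-axis near $(0,y)$, one on the $x$-axis near $(x,0)$, and one with both coordinates negative. Their median is the origin, and the first two rank $c$ above all of $S$.
\end{proof}

\section{A Lower Bound on the Condorcet Dimension: Random Majority Digraphs}\label{sec:random}

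A tournament is \emph{$k$-existentially closed} if, for any disjoint vertex sets $A$ and $A'$ with $|A\cup A'|\le k$, some vertex outside $A\cup A'$ beats all of $A$ and is beaten by all of $A'$. For fixed $k$, a uniformly random tournament on $m$ vertices fails this condition with probability at most $\binom{m}{k}2^k(1-2^{-k})^{m-k}$, which tends to $0$. All sufficiently large Paley tournaments satisfy it, by the character sum argument of Graham and Spencer~\cite{GS71}; see also~\cite{Bon09}.

\begin{thm}\label{thm:random}
Every $26$-existentially closed tournament is the majority digraph of an election with Condorcet dimension at least $3$.
\end{thm}

We first design rankings of $49$ \emph{symbols}, which will later be replaced by sets of candidates. Let $K=\mathbb{Z}_3\times\mathbb{Z}_8$, with \emph{blocks} $K_x=\{x\}\times\mathbb{Z}_8$. For $c=(x,y)$, write $c'=(x,y-1)$. The symbols are the $24$ elements $c\in K$, a symbol $z_c$ for each $c\in K$, and one more symbol $b$. Let $H$ be the digraph on the symbols other than $b$ with arcs
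\[
c\to z_c\qquad\text{and}\qquad z_c\to z_{c'}\qquad(c\in K).
\]
Every vertex of $H$ has one outgoing arc, and the only directed cycles are three disjoint cycles of length $8$. An arc $\alpha\to\beta$ indicates that $\beta$ will supply the challenger to the pair $\{\alpha,b\}$.

The next lemma adapts the product of cycles used in the lower bounds of~\cite{ELS15,CLR25}. Two symbols are \emph{tied} if each is above the other with probability $\frac12$.

\begin{lem}\label{lem:base}
There is a random ranking of the symbols, uniform over a finite list, such that:
\begin{enumerate}
\item[(a)] $b$ is tied with every other symbol, and $z_c$ is tied with $z_d$ for all $c\ne d$;
\item[(b)] $\Pr[z_c\succ d]\le\frac12$ for all $c,d\in K$, with equality if $c=d$;
\item[(c)] $\Pr[\beta\succ\alpha\text{ and }\beta\succ b]=\frac12$ for every arc $\alpha\to\beta$ of $H$;
\item[(d)] for all $c,d\in K$, some $e\in K$ is above all of $c,d,z_c,z_d$ with probability at least $\frac{13}{24}$.
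\end{enumerate}
\end{lem}
\begin{proof}
Choose $p\in\mathbb{Z}_3$ and $q_0,q_1,q_2\in\mathbb{Z}_8$ uniformly and independently. List $K_p$, then $K_{p+1}$, then $K_{p+2}$, writing each block $K_x$ in the order $(x,q_x+1),\dots,(x,q_x+8)$. Call the first seven elements of $K_p$, the first four of $K_{p+1}$ and the first one of $K_{p+2}$ \emph{high}, and call the other elements \emph{low}. From top to bottom, the ranking consists of:
\begin{itemize}
\item the high elements $c$ in list order, each immediately preceded by $z_c$;
\item the symbol $b$;
\item the low elements in list order;
\item the symbols $z_c$ with $c$ low, in reverse list order.
\end{itemize}
Each element is high with probability $(7+4+1)/24=\frac12$. This gives (b), the ties with $b$, and (c) for the arcs $c\to z_c$. If $c'$ is high, then it is not last in its block, so it precedes $c$ in the list and $z_{c'}\succ z_c$. This gives the rest of (c).

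Now compare $z_c$ and $z_d$. The events that only $c$ is high and that only $d$ is high are equally likely, and they cancel. Let $\Delta_{\rm high}$ be the probability that both are high and $c$ is listed first, minus the probability that both are high and $d$ is listed first. Define $\Delta_{\rm low}$ in the same way. Because of the reversal, (a) follows if $\Delta_{\rm high}=\Delta_{\rm low}$. This holds when $c$ and $d$ share a block: the high part and the low part of a block are both uniformly placed cyclic intervals, listed in cyclic order, whose length is uniform in $\{1,4,7\}$. Otherwise we may assume that $c\in K_x$ and $d\in K_{x+1}$. Summing over $p=x,\,x-1,\,x+1$ gives
\[
\Delta_{\rm high}=\frac{7\cdot4+4\cdot1-1\cdot7}{3\cdot64}=\frac{1\cdot4+4\cdot7-7\cdot1}{3\cdot64}=\Delta_{\rm low}.
\]

For (d), note that $e\succ c$ implies $e\succ z_c$ for $e\in K$. If $c\in K_x$ and $d\in K_{x+1}$, take $e=c'$. It is above $c$ and $d$ when $p=x$ and $e$ is high. It is also above both when $p=x-1$, $e$ is not last in its block, and $d$ is low. The total probability is $\frac13(\frac78+\frac{49}{64})>\frac{13}{24}$. If $c,d\in K_{x+1}$, take any $e\in K_x$. It is above both when $p=x$ and $e$ is high, and when $p=x-1$ and $c,d$ are low. The total probability is at least $\frac13(\frac78+\frac68)=\frac{13}{24}$.
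\end{proof}

McGarvey's method~\cite{McG53} prescribes each majority outcome with two almost opposite rankings. Here these extra voters must not spoil the equalities in (c). Call a ranking of the symbols \emph{neutral} if, for every arc $\alpha\to\beta$ of $H$, the symbol $\beta$ does not lie between $\alpha$ and $b$. Then $\beta$ is above both $\alpha$ and $b$ in exactly one of the ranking and its reverse.

\begin{lem}\label{lem:neutral}
Any two distinct symbols are adjacent in some neutral ranking.
\end{lem}
\begin{proof}
Let $U_0$ consist of the given symbols other than $b$. For each cycle of $H$ that misses $U_0$, choose a vertex of that cycle with no arc to or from $U_0$. Let $U$ consist of $U_0$ and these vertices. Each cycle meets both $U$ and its complement, so both sets induce acyclic subgraphs of $H$. Place $U$ above $b$ and its complement below $b$, ordering each side so that its arcs point away from $b$. This ranking is neutral. Any arc within $U$ has both ends in $U_0$, so we may put $U_0$ immediately above $b$. Then the given symbols are adjacent.
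\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $T$ be the tournament. It contains every tournament on $24$ vertices. So we may identify $K$ with a set of vertices such that $c$ beats $d$ in $T$ whenever $\Pr[c\succ d]>\frac12$ in Lemma~\ref{lem:base}. Partition the vertices into \emph{classes}, one per symbol. The class of $c\in K$ is $\{c\}$. The class of $z_c$ consists of the vertices outside $K$ that beat $c$ and no other member of $K$. The class $B$ of the symbol $b$ consists of all remaining vertices. To \emph{expand} a ranking of the symbols, replace each symbol by its class in some order.

We assign a \emph{challenger} to each pair $\{u,w\}$ of vertices. If the pair misses $B$, take the element $e$ given by Lemma~\ref{lem:base}(d) for the classes of $u$ and $w$. Otherwise let $u\in B$. Let $\alpha$ be the symbol of $w$ if $w\notin B$, and any vertex of $H$ if $w\in B$. Let $\alpha\to\beta$ be the arc leaving $\alpha$, and take a vertex in the class of $\beta$ that beats both $u$ and $w$ in $T$. Such a vertex exists, because we prescribe its relation to at most $26$ vertices. (If $w=c\in K$, then $\beta=z_c$, so the requirements on $w$ agree.)

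We use three sets of voters.
\begin{itemize}
\item $\mathcal{V}_0$ contains two expansions of each ranking from Lemma~\ref{lem:base}, with opposite orders inside every class. By (a), (b) and the choice of $K$, no nonzero margin in $\mathcal{V}_0$ contradicts $T$. By (c), each pair that meets $B$ is ranked below its challenger by half of $\mathcal{V}_0$. By (d), each other pair is ranked below its challenger by at least $\frac{13}{24}$ of $\mathcal{V}_0$.

\item $\mathcal{V}_1$ has nine voters. One is arbitrary. The others, indexed by $q\in\mathbb{Z}_8$, expand a ranking that puts all symbols $z_c$ at the top, with $z_{(x,q+1)}\succ\dots\succ z_{(x,q+8)}$ for each $x$. Each pair that meets $B$ is ranked below its challenger by at least seven of the nine.

\item $\mathcal{V}_2$ has two voters for each pair of vertices $f,g$ such that $f$ beats $g$ in $T$. By Lemma~\ref{lem:neutral}, some neutral ranking has an expansion in which $f$ and $g$ are adjacent. Take this expansion and its reverse, and swap $f$ and $g$ in the one that has $g$ above $f$. Thus $\mathcal{V}_2$ supports every outcome of $T$ by a margin of $2$. Before the swaps, each pair that meets $B$ is ranked below its challenger by half of $\mathcal{V}_2$. This challenger beats both members of the pair in $T$, so no swap moves it below either of them. Hence the fraction remains at least one half.
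\end{itemize}
The election consists of $N$ copies of $\mathcal{V}_0$, one copy of $\mathcal{V}_1$ and five copies of $\mathcal{V}_2$. The number of voters is odd. Every outcome of $T$ has margin at least $10-9>0$, so the majority digraph is $T$. Each pair that meets $B$ is ranked below its challenger by a strict majority, for every $N$. The same holds for the other pairs once $N$ is large. Hence no pair, and therefore no single candidate, is a Condorcet winning set.
\end{proof}

\section{Conclusion}

The largest domination number of a planar election is exactly $4$ under the Manhattan and infinity norms. A rule that finds smaller Condorcet winning sets in the Manhattan plane must sometimes return a set that is not dominating, and it must know more about the voters than their median. Would it suffice to know the full distribution of the voters on each of the two issues separately?

We have not tried to minimize the size of our examples, and it would be interesting to know how few candidates and voters Theorem~\ref{thm:main} needs. Theorem~\ref{thm:random} also suggests a question. Is every tournament with sufficiently large domination number the majority digraph of an election with Condorcet dimension at least $3$?

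\end{document}
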